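\documentclass[aps,prx,twocolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tO}{\widetilde O}
\newcommand{\sF}{\mathsf F}
\newcommand{\sM}{\mathsf M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\Fr}{\mathrm F}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Noisy gradient descent specializes an extensive-width erf network in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Can gradient-based training find the individual neurons of a random two-layer teacher whose width $k$ is proportional to the input dimension $d$? We prove that it can, in polynomial time, for the committee machine with erf activation, Gaussian inputs and independent random unit teacher weights. The result holds at every fixed ratio $k/d$, including overcomplete teachers with $k>d$. The algorithm is Langevin dynamics on the square loss, or its minibatch discretization, started at zero with a prescribed small weight decay and temperature. A student as wide as the teacher recovers any fixed fraction below one of the teacher neurons. A student wider by any constant factor recovers all of them. The training time is at most $d^{C}$, where $C$ is a large absolute constant. The proof follows the whole transition: student neurons stay small until a rare fluctuation carries one of them to an unclaimed teacher neuron, and the loss decreases linearly in the number of such events.
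\end{abstract}

\maketitle

\section{Introduction}

A student network \emph{specializes} when its hidden neurons align with individual neurons of the teacher. At fixed width, Saad and Solla described this event by finitely many differential equations~\cite{SS95}. When the width is proportional to the input dimension, the number of overlaps diverges, and it becomes a real question whether training specializes at all. Barbier et al.\ argue that, for many targets, specialization from a quadratic number of samples takes exponential time~\cite{B25}.

Zhou, Barbier and Goldt recently studied online learning in this regime~\cite{ZBG}. They describe the early stages by a Gaussian closure, and predict that specialization begins after polynomially many steps, driven by the largest teacher--student overlaps. Their estimate assumes that the other neurons do not cancel the growth of these overlaps. It concerns the onset, and they leave the course of the transition open.

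The assumption is hard to justify because a random teacher is not orthogonal. On a typical overlap, the combined force of the other teacher neurons is as large as the direct force. Moreover, the set of neurons that remain to be learned is chosen by the dynamics, so it is not independent of the teacher. To our knowledge, no gradient method on the square loss has been proved to recover such a teacher, unless the activation is quadratic, in which case only a Gram matrix can be recovered.

Here we give such a proof for the activation used by Saad and Solla. We keep the architecture, the square loss and the extensive scaling of Ref.~\cite{ZBG}. We change the training rule: we start at zero, inject Gaussian noise, and use a small weight decay in place of normalization.

\subsection{Contributions}

All statements below refer to the erf network, the random teacher and the hyperparameters of Sec.~\ref{sec:setup}.

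\begin{enumerate}[label=(\roman*)]
\item \emph{Specialization in polynomial time.} For every fixed $k/d$, training recovers $(1-\epsilon)k$ teacher neurons with $k$ student neurons, and all of them with $(1+\epsilon)k$. Each is recovered to distance $O(d^{-1/2})$. The exponent of the running time is large, but it depends on neither $k/d$ nor $\epsilon$ (Theorem~\ref{thm:main}).
\item \emph{The course of the transition.} At all times, every student neuron except at most one is either close to zero or close to its own teacher neuron. The number of neurons of the second kind determines the loss. Each relevant overlap obeys a one-dimensional stochastic equation (Sec.~\ref{sec:silent}).
\item \emph{Control of the learning order.} Learning the linear part of the teacher suppresses the bias caused by the unlearned neurons. The remaining bias corrects itself, because the teacher neurons that it favors are learned first (Sec.~\ref{sec:transition}).
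\end{enumerate}

\subsection{Further related work}

\paragraph*{Gradient methods with many teacher neurons.}
Oko et al.\ learn a sum of nearly orthogonal ridge functions by layer-wise training on a correlation loss; for random directions they need $k\ll\sqrt d$~\cite{Oko}. Ren et al.\ analyze SGD on the square loss for orthonormal teachers with $k\le d^c$ and even activations~\cite{Ren}. Li, Ma and Zhang treat $d$ orthonormal neurons with a polynomially wider student~\cite{LMZ}. Ge, Lee and Ma obtain global convergence for $k\le d$ by designing a different objective~\cite{GLM}. For quadratic activations, the extensive-width dynamics are studied in Ref.~\cite{MBB}.

\paragraph*{Overcomplete tensors.}
Algorithms built on tensor decomposition learn two-layer networks~\cite{JSA} and handle random overcomplete components~\cite{MSS}. Our contribution concerns training by gradients. For random overcomplete tensors, Ge and Ma control the landscape of a single neuron above the typical value of the objective~\cite{GM}. The idea that a learned neuron removes its teacher from the residual appears in Refs.~\cite{GRWZ,Ren}.

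\paragraph*{Langevin dynamics.}
General non-convex guarantees for Langevin dynamics involve times exponential in the number of parameters~\cite{RRT}. Polynomial bounds are known for a single planted vector~\cite{BGJ,DS}. We use the classical theory of activated escape~\cite{Kramers,FW} and Gaussian concentration~\cite{Borell}. From Ref.~\cite{ZBG} we take two ideas: that exceptionally large overlaps trigger specialization, and that low-order modes, once learned, shield the slower dynamics.

\section{Teacher--student setup and equations of motion}
\label{sec:setup}

\subsection{Extensive-width setup}

\paragraph*{Task and architecture.}
Let $\sigma(z)=\operatorname{erf}(z/\sqrt2)$ and $x\sim\mathsf N(0,I_d)$. The teacher weights $v_1,\dots,v_k$ are independent and uniform on the unit sphere of $\mathbb R^d$. The student has unconstrained weights $w_1,\dots,w_m$, the rows of $W$. All readouts equal $k^{-1/2}$, so the loss is
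\begin{equation}
\mathcal L(W)=\frac1k\,\mathbb E_x\Big[\sum_{a=1}^k\sigma(v_a\cdot x)-\sum_{j=1}^m\sigma(w_j\cdot x)\Big]^2 .
\end{equation}
It is convenient to work with $E=\pi k\mathcal L/4$.

\paragraph*{Training.}
We start from $W=0$ and run
\begin{equation}\label{eq:langevin}
dw_j=-(\nabla_{w_j}E+\lambda w_j)\,dt+\sqrt{2T}\,dB_j ,
\end{equation}
with independent standard Brownian motions $B_j$ and
\begin{equation}\label{eq:hyper}
\lambda=d^{-9/10},\qquad T=\frac{16\lambda^3}{3\alpha\log d}.
\end{equation}
The constant $\alpha$ sets the barrier height in units of $T\log d$.

\paragraph*{Scaling regime.}
We let $d\to\infty$ with $m\ge k$, $k/d\to\gamma$ and $m/d\to\gamma'$, where $0<\gamma\le\gamma'<\infty$. The notation $\tO$ hides powers of $\log d$.

\subsection{Forces and order parameters}

Put $y(w)=w/\sqrt{1+|w|^2}$, with Jacobian $J(w)$, and write $y_j=y(w_j)$ and $\tau=2^{-1/2}$. Then
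\[
\mathbb E_x[\sigma(w\cdot x)\sigma(w'\cdot x)]=\tfrac2\pi\arcsin\big(y(w)\cdot y(w')\big)
\]
\cite{SS95}. Let $\kappa(x)=\arcsin x-x$ and $h=\kappa'$. The linear part of the residual is
\[
\rho=\tau\sum_av_a-\sum_jy_j .
\]
Every neuron climbs the same potential: $-\nabla_{w_j}E=\nabla\cU(w_j)$, where
\begin{equation}\label{eq:U}
\cU(w)=\rho\cdot y(w)+\sum_a\kappa(\tau v_a\cdot y(w))-\sum_i\kappa(y_i\cdot y(w)).
\end{equation}
Equivalently, $\nabla\cU(w_j)=J(w_j)(\rho+P_j)$ with
\begin{equation}\label{eq:P}
P_j=\tau\sum_ah(\tau v_a\cdot y_j)\,v_a-\sum_ih(y_i\cdot y_j)\,y_i .
\end{equation}
Near the origin, teacher neuron $a$ contributes $\frac\beta3(v_a\cdot w)^3$ to the nonlinear part of $\cU$, with $\beta=\tau^3/2$. Its pull overcomes the weight decay when $v_a\cdot w$ exceeds $\omega=\lambda/\beta$.

A \emph{matching} is a set of $n$ disjoint student--teacher pairs. Given a matching, $\sM$ denotes the matched students and $v_b$ the teacher neuron of $b\in\sM$. We write $\sF$ for the unmatched teacher neurons, $s_\sF=\sum_{a\in\sF}v_a$, and $N=m-n$.

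\section{Results: specialization one neuron at a time}

\subsection{Main theorem}

\begin{theorem}\label{thm:main}
There is an absolute constant $\alpha_0$ with the following property. Fix $\alpha\ge\alpha_0$, $0<\gamma\le\gamma'$ and $\epsilon\in(0,1)$, and let $n_\epsilon=\min\{k,\lfloor m-\epsilon k\rfloor\}$. Run \eqref{eq:langevin}--\eqref{eq:hyper} from $W=0$. With probability $1-o(1)$ over the teacher and the noise, there are times
\[
d^{\alpha-2}\le t_1<\dots<t_{n_\epsilon}\le d^{\alpha+2},
\]
distinct students $j_1,j_2,\dots$ and distinct teacher neurons $a_1,a_2,\dots$ for which the following hold at every $t\in[1,t_{n_\epsilon}]$. Here $n(t)=\#\{n:t_n\le t\}$.
\begin{enumerate}[label=(\alph*)]
\item For all $n\le n(t)$, $|w_{j_n}-v_{a_n}|\le Cd^{-1/2}$.
\item All other students, with at most one exception, have norm at most $d^{-2/5}$.
\item The loss is
\begin{equation}\label{eq:loss}
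\mathcal L=\Big(\frac13-\frac1\pi\Big)\Big(1-\frac{n(t)}k\Big)+\tO(d^{-1/2}).
\end{equation}
\end{enumerate}
If $m\ge(1+\epsilon)k$, then $n_\epsilon=k$ and these statements hold up to time $d^{\alpha+2}$. The constant $C$ depends on $\alpha,\gamma,\gamma',\epsilon$.
\end{theorem}

The population gradient and continuous time are not needed.

\begin{corollary}\label{cor:sgd}
There is a constant $C_0=C_0(\alpha)$ such that Theorem~\ref{thm:main} also holds at the times $t\in\eta\mathbb N$ for the iteration
\[
W\leftarrow W-\eta(\hat g+\lambda W)+\sqrt{2T\eta}\;\Xi .
\]
Here $\eta=d^{-C_0}$, $\Xi$ is a fresh standard Gaussian matrix, and $\hat g$ is the estimate of $\nabla E$ from $\lceil d^{C_0}\rceil$ fresh labeled examples.
\end{corollary}

The next three subsections describe the mechanism. The proofs are in the appendices.

\subsection{The silent phase}
\label{sec:silent}

The linear residual and the matched neurons relax in time $\tO(1)$. The small, or \emph{silent}, neurons relax in time $1/\lambda$. Each silent neuron feels a mean cubic force along $s_\sF$. For an unfavorable set $\sF$, this force alone could push it across the barrier.

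The linear mode prevents this, by pinning the mean $\bar w$ of the silent neurons:
\begin{equation}\label{eq:cn}
\bar w\approx c_ns_\sF,\qquad c_n=\frac{\tau h_0}{(h_0+n/8d)(m-n)},
\end{equation}
where $h_0=h(1/2)$. The term $n/8d$ accounts for the displacement of the matched neurons by the unlearned ones. Only differences of forces then act on $w_i-\bar w$.

For silent $i$ and $a\in\sF$, let $z_{ia}=v_a\cdot(w_i-\bar w)/\omega$. In the time $s=\lambda t$, we prove that
\begin{equation}\label{eq:onebody}
dz_{ia}=(z_{ia}^2-\nu_az_{ia})\,ds+\sqrt{2\theta}\,d\mathsf b_{ia},
\end{equation}
up to an error $o(1)$ per unit time. Here $\mathsf b_{ia}$ is a standard Brownian motion, and
\begin{equation}\label{eq:nu}
\theta=\frac1{6\alpha\log d},\qquad \nu_a=1-\frac{2c_n}{\omega}\,v_a\cdot s_\sF .
\end{equation}
The proof compares the silent neurons with a contracting system whose rows are exchangeable. In that system the cross terms concentrate around a value common to all rows, and this value cancels. No independence between $\sF$ and the teacher is used.

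\subsection{The specialization transition}
\label{sec:transition}

Equation~\eqref{eq:onebody} has a barrier at $z=\nu_a$, which is crossed at rate $d^{-\alpha\nu_a^3+o(1)}$. For large $\alpha$, crossings are well separated in time. Two students therefore never compete for one teacher neuron, and no student is torn between two.

This reasoning needs $\nu_a$ to stay away from zero. That is not automatic: some sets $\sF$ have $v_a\cdot s_\sF\asymp\sqrt d$, whereas the barrier vanishes at $v_a\cdot s_\sF\asymp d^{1/10}$. However, the next neuron to be learned always has a nearly minimal barrier. Lemma~\ref{lem:order} shows that every order of removal with this property keeps all $\nu_a\ge0.9$. The argument is deterministic: to lower the barriers of one group of neurons by a constant, a group $d^{1/5}$ times larger must be removed first.

\subsection{The refinement phase}

After a crossing, the overlap grows to order one in time $O(1/\lambda)$, and the student then converges exponentially to within $O(d^{-1/2})$ of its teacher. Its output cancels that of the teacher neuron, up to an error too small to destabilize the silent neurons. The same analysis then applies with one more matched pair.

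\section{Discussion}

Theorem~\ref{thm:main} shows that non-orthogonality, even with $k>d$, does not prevent noisy gradient descent from specializing an erf network in polynomial time. It also shows the shape of the overlap distribution during the transition. The outliers sit at one, and it is their number that evolves.

The theorem has clear limits. It does not cover SGD without injected noise, or the normalization used in Ref.~\cite{ZBG}. It does not establish the time $k^3/\log k$ predicted there for the onset, and our exponent is far larger. We make no claim about the last $\epsilon k$ neurons when $m=k$. Finally, we determine the escape rates only up to factors $d^{o(1)}$, so we do not obtain a differential equation for $n(t)$.

\section{Concluding perspectives}

Two extensions seem most valuable. Lowering the barrier until many neurons cross together should shorten the training time greatly, but requires an analysis of competing neurons. For activations with a quadratic component, unmatched students cannot be small, and the role played here by the linear mode would have to be shared with the quadratic one.

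\appendix
\onecolumngrid

\section{Conventions and basic estimates}

Constants $C,c>0$ may depend on $\alpha,\gamma,\gamma',\epsilon$. We write ``w.o.p.'' for probability $1-d^{-\omega(1)}$, where $\omega(1)$ denotes a divergent quantity. All time horizons are polynomial, and all matchings have $N\ge\epsilon k$. The scales are
\[
\ell=\sqrt{T/\lambda}\asymp\frac{\lambda}{\sqrt{\log d}},\qquad r=\frac{\lambda\sqrt d}{(\log d)^{2/5}},\qquad R=d^{-0.35}.
\]
Thus $\ell\sqrt d=o(r)$, $rd^{-1/2}=o(\lambda)$, $r\le d^{-0.4}$ and $T=\tO(d^{-2.7})$.

Let $V$ have rows $v_a$, and put $\Gamma=VV^\top-I$. With probability $1-o(1)$,
\begin{gather}
\|V\|\le C,\quad \max_{a,c}|\Gamma_{ac}|=\tO(d^{-1/2}),\quad \max_a\|\Gamma_a\|_4^2\le Cd^{-1/2},\quad \max_a\Big|v_a\cdot\sum_cv_c\Big|\le\log d,\label{T1}\\
\|V_A\|\le1+o(1)\ \text{ for every set of rows with }|A|\le d/\sqrt{\log d},\label{T2}\\
\|\Gamma^{\odot2}-\mathbf 1\mathbf 1^\top/d\|=\tO(d^{-1/2}).\label{T3}
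\end{gather}
The first two lines are standard sub-Gaussian estimates~\cite{Ver}. For the third, we use Theorem 5.62 of Ref.~\cite{Ver}: if $A_1,\dots,A_k$ are independent unit vectors with covariance proportional to the identity, in a space of dimension at least $k$, their Gram matrix $G$ satisfies $\mathbb E\|G-I\|\le C(\log k\;\mathbb E\max_a\sum_{c\ne a}G_{ac}^2)^{1/2}$. Apply this to the normalized traceless matrices $v_av_a^\top-I/d$, and use Markov's inequality. From now on we fix a teacher satisfying \eqref{T1}--\eqref{T3}.

\begin{lemma}\label{lem:ito}
Suppose that, up to a stopping time, $dX=a\,dt+d\mathcal M$ with $X\cdot a\le-\chi|X|^2+f_t|X|$ and $\tr d\langle\mathcal M\rangle\le q\,dt$. Here $\chi,q$ are polynomially bounded above and below. Then w.o.p., up to that time,
\[
|X_t|\le e^{-\chi t}|X_0|+\int_0^te^{-\chi(t-t')}f_{t'}\,dt'+C\sqrt{q/\chi}\,\log d .
\]
\end{lemma}
\begin{proof}
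The process $S=(|X|^2+q/\chi)^{1/2}$ has drift at most $-\chi S+f+\frac32\sqrt{q\chi}$ and quadratic variation rate at most $q$. Integrate, and apply the exponential martingale inequality on intervals of length $1/\chi$.
\end{proof}

\begin{lemma}\label{lem:pot}
For vectors $p_i,p_i'$ of norm at most $0.9$, let $\Phi(w)=\sum_i[\kappa(p_i\cdot y(w))-\kappa(p_i'\cdot y(w))]$. For $|w|\le2$ we have $\|\nabla^2\Phi(w)\|\le C\delta|w|$ and $|\nabla\Phi(w)|\le C\delta|w|^2$ in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item Both families have operator norm at most $\Lambda$, and $\delta=\Lambda^2\max_i|p_i-p_i'|$.
\item Every $p_i'$ equals the mean of the $p_i$, the differences $p_i-p_i'$ have operator norm at most $\Lambda$, and $\delta=\Lambda^2\max_i|p_i|$.
\end{enumerate}
\end{lemma}
\begin{proof}
As a function of $y$, the Hessian of $\sum_i\kappa(p_i\cdot y)$ in a unit direction $z$ is $\sum_i\kappa''(p_i\cdot y)(p_i\cdot z)^2$, and $|\kappa''(x)|\le C|x|$. Interpolate linearly between the families, with $e_i=p_i-p_i'$.

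In case (i), the derivative of this form is $\sum_i[\kappa'''(e_i\cdot y)(p_i\cdot z)^2+2\kappa''(p_i\cdot z)(e_i\cdot z)]$, which is $O(\delta|y|)$ by Cauchy--Schwarz. In case (ii), the first derivative vanishes at the mean. Each term of the second derivative has two factors among $e_i\cdot y$ and $e_i\cdot z$ and a factor $O(\max|p_i|)$, and it is $O(\delta|y|)$ after summation. The gradient vanishes at $y=0$, and the chain rule finishes the proof.
\end{proof}

Fix a matching. A configuration is \emph{symmetric} if all its unmatched students equal one vector $w_0$. Put $\delta_b=y_b-\tau v_b$ for $b\in\sM$, and $\delta_j=y(w_0)$ for unmatched $j$. The \emph{size} of the configuration is $\sqrt d\max(|\rho|,\max_j|\delta_j|)$. At bounded size, Lemma~\ref{lem:pot}(i) and Taylor's formula give, for $|w|\le 2$,
\begin{equation}\label{eq:V}
\cU(w)=\frac\beta3\sum_{a\in\sF}(v_a\cdot w)^3+\cV(w),\qquad \nabla\cV(0)=\rho,\qquad \|\nabla^2\cV(w)\|\le C(d^{-1/2}|w|+|w|^3).
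\end{equation}

For $b\in\sM$ define
\[
A_b=h_0I+\tfrac12h'(\tfrac12)v_bv_b^\top,\qquad (\mathcal A\delta)_b=A_b\delta_b+\frac1{8d}\sum_{c\in\sM}\delta_c,\qquad P^0_b=\tau\sum_{a\in\sF}h(\Gamma_{ba}/2)v_a .
\]
The unmatched rows of $\mathcal A\delta$ and $P^0$ are zero. By \eqref{T1}, $|P_b^0|\le Cd^{-1/2}$.

\begin{lemma}\label{lem:force}
On symmetric configurations with $\max_j|\delta_j|\le d^{-1/2}\log d$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $P=P^0-\mathcal A\delta+\cN(\delta)$, where $\cN(0)=0$ and $\cN$ is $\tO(d^{-1/2})$-Lipschitz in Frobenius norm. In particular, $\|\cN\|_\Fr=\tO(d^{-1/2})$.
\item If $\|\delta\|_\Fr\le C$ and $\sum_j|\delta_j|^4\le C/d$, then $|P_b+A_b\delta_b|\le C'd^{-1/2}$ for $b\in\sM$.
\item Two configurations of size at most $\log d$ satisfy $\langle W-W',\nabla E(W)-\nabla E(W')\rangle\ge c\|W-W'\|_\Fr^2$.
\end{enumerate}
\end{lemma}
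\begin{proof}
(i) Let $Y$ have rows $y_j$. The derivative of $P_j$ in a direction $\xi$ is
\[
\Big[\tau^2\sum_ah'(\tau v_a\cdot y_j)v_av_a^\top-\sum_ih'(y_i\cdot y_j)y_iy_i^\top\Big]\xi_j-\sum_ih'(y_i\cdot y_j)(y_j\cdot\xi_i)y_i-\sum_ih(y_i\cdot y_j)\xi_i .
\]
We have $\|Y\|=\tO(1)$. All overlaps are $\tO(d^{-1/2})$, except those of a matched student with itself and with its teacher. These two contributions cancel in the bracket up to $\tO(d^{-1/2})$. Hence the bracket, and the second sum without $i=j\in\sM$, are operators of norm $\tO(d^{-1/2})$. The terms $i=j\in\sM$ of the last two sums give $-A_j\xi_j$, with an error of the same order.

It remains to treat the other entries of the matrix $h(YY^\top)$. The matrix $YY^\top$ differs from its value at $\delta=0$ by $\tO(1)$ in Frobenius norm. So these entries differ from $\Gamma^{\odot2}/8$ on the block $\sM\times\sM$, and from zero elsewhere, by $\tO(d^{-1/2})$ in Frobenius norm. Now use \eqref{T3}.

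(ii) The terms of \eqref{eq:P} belonging to $b$ and its teacher give $-A_b\delta_b+O(|\delta_b|^2)$. The other terms are bounded by $C(\|V\|+\|Y\|)$ times the squared $\ell^4$ norm of the remaining overlaps of $y_b$. This $\ell^4$ norm is at most $C(\|\Gamma_b\|_4+|\delta_b|+(\sum_j|\delta_j|^4)^{1/4})\le Cd^{-1/4}$.

(iii) Write $\Delta$ for differences. We have $\Delta y_j=J\Delta w_j+O(|\Delta w_j|^2)$ with $J$ evaluated at either endpoint, and $|\rho+P_j|=o(1)$. Therefore the left side equals
\[
-\sum_j\Delta y_j\cdot(\Delta\rho+\Delta P_j)+o(\|\Delta W\|_\Fr^2)\ \ge\ |\Delta\rho|^2+h_0\sum_{b\in\sM}|\Delta\delta_b|^2-o(\|\Delta W\|_\Fr^2).
\]
Finally, $N\Delta y(w_0)=-\Delta\rho-\sum_b\Delta\delta_b$ and $N\ge\epsilon k$, so the two positive terms also control the unmatched rows.
\end{proof}

\section{The fast variables}
\label{app:fast}

Let $\bar B$ be the average Brownian motion of the unmatched students. A \emph{forced solution} is a process of symmetric configurations with
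\[
dw_b=(\nabla\cU(w_b)-\lambda w_b+f_b)\,dt+\sqrt{2T}\,dB_b,\qquad
dw_0=(\nabla\cU(w_0)-\lambda w_0+f_0)\,dt+\sqrt{2T}\,d\bar B+d\mathcal M ,
\]
where $|f_b|,|f_0|\le f$ and $\tr d\langle\mathcal M\rangle\le CTd^{-1}dt$.

The \emph{reference solution} $\tilde W$ has $f=0$ and $\mathcal M=0$. It starts from the point $W^\circ$ given by
\[
\delta_b=\frac{\tau s_\sF}{8d(h_0+\mu)},\qquad y(w_0)=c_ns_\sF,\qquad \mu=\frac n{8d}.
\]
This point has $\rho=0$ and bounded size. The reference solution depends only on $(B_b)_{b\in\sM}$ and $\bar B$.

\begin{lemma}\label{lem:fast}
The following hold w.o.p.
\begin{enumerate}[label=(\alph*)]
\item A forced solution with $f\le d^{-1/2}$ and initial size at most $K$ keeps size at most $C_K$. After time $\log^2d$, its size is at most a constant $K_1$ that does not depend on $K$.
\item The reference solution satisfies $\tilde w_0=c_ns_\sF+\tO(1/d)$.
\item Suppose a forced solution has bounded size, and $f\le CR^3$ throughout an interval of length $\log^2d$. At the end of the interval, its rows and its $\rho$ differ from those of a reference solution with the same noise by $\tO(R^3)$.
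\end{enumerate}
\end{lemma}
\begin{proof}
(a) Stop when the size reaches $\log d$. We apply Lemma~\ref{lem:ito} four times; all noise terms will be of lower order.

First, $\|\nabla E(W^\circ)\|_\Fr\le C$, so Lemma~\ref{lem:force}(iii) gives $\|W-W^\circ\|_\Fr\le C$. Hence $\|\delta\|_\Fr\le C$ and $\|P\|_\Fr\le C$. This bounds the unmatched rows by $Cd^{-1/2}$.

Second, It\^o's formula gives
\begin{equation}\label{eq:rho}
d\rho=-\Big(\sum_jJ(w_j)^2\Big)\rho\,dt+O\big(\sqrt d\,\|P\|_\Fr+fd+\lambda d\big)\,dt+d\mathcal M',\qquad \tr d\langle\mathcal M'\rangle\le CTd^2dt .
\end{equation}
The matrix is at least $cdI$, so $|\rho|\le Cd^{-1/2}$.

Third, $w_b-v_b$ is damped at rate $c$, with forcing $|\rho|+|P_b+A_b\delta_b|+f+C\lambda$. By Lemma~\ref{lem:force}(i), this is at most $Cd^{-1/2}+|\cN_b|$. Since $\|\cN\|_\Fr=\tO(d^{-1/2})$, Minkowski's inequality gives $\sum_j|\delta_j|^4\le C/d$.

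Fourth, Lemma~\ref{lem:force}(ii) now bounds the same forcing by $Cd^{-1/2}$, so $|\delta_b|\le Cd^{-1/2}$.

The stopping time is thus not reached. In each step the dependence on $K$ decays exponentially, which proves the last claim.

(b) Let $S=\sum_{b\in\sM}\delta_b$ and $y_0=y(\tilde w_0)$. We have $J(w_b)^2=\frac12I-\frac38v_bv_b^\top+O(d^{-1/2})$. Since the rows $\rho+P_b$ have bounded Frobenius norm, the drift of $2S$ is $\sum_b(\rho+P_b)+O(1)$. By \eqref{T3}, $\sum_bP_b^0=\tau\mu s_\sF+\tO(1)$. By Lemma~\ref{lem:force}(i), the drift of $2S$ is therefore
\[
n\rho+\tau\mu s_\sF-(h_0+\mu)S+\tO(1).
\]
The drift of $y_0$ is $\rho+O(1/d)$. Let $S^\circ$ be the initial value of $S$. Then $Q=2S-ny_0$ has drift $-(h_0+\mu)(S-S^\circ)+\tO(1)$. Also $Ny_0=\tau s_\sF-S-\rho$, so $Q-Q(0)=(2+n/N)(S-S^\circ)+n\rho/N$. Lemma~\ref{lem:ito} gives $S=S^\circ+\tO(1)$, which implies (b).

(c) Lemma~\ref{lem:force}(iii) gives $\|\Delta W\|_\Fr\le C\sqrt d\,R^3$, which bounds the unmatched rows. Subtract the two equations for $\rho$. The difference is damped at rate $cd$, with forcing $C\sqrt d\|\Delta W\|_\Fr+Cfd$ and noise of trace $O(Td)$. So $|\Delta\rho|\le CR^3$. A matched row of the difference is damped at rate $c$, with forcing at most $C(|\Delta\rho|+d^{-1}|\sum_c\Delta\delta_c|+\|\Delta\cN\|_\Fr+f)=\tO(R^3)$.
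\end{proof}

Given the true process $W$ and a matching, define a symmetric configuration $\hat W$ as follows. Keep the matched rows, and replace each unmatched row by $\hat w_0$, where $y(\hat w_0)$ is the average of $y_j$ over the unmatched students. This leaves $\rho$ unchanged.

\begin{lemma}\label{lem:true}
While its size is at most $\log d$, the process $\hat W$ is a forced solution in each of the following cases.
\begin{enumerate}[label=(\Roman*)]
\item The centered unmatched rows have operator norm at most $3R$. Then $f\le CR^3$.
\item The same holds after deleting one row $w_j$, where $|w_j|\le2$ and $w_j$ lies within $R$ of a line $\mathbb Rv_a$ with $a\in\sF$. Then $f\le d^{-1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(I) The unmatched rows have norm $O(R)$, and their mean is $\hat w_0+O(R^3)$. The centered vectors $y_i$ have operator norm $O(R)$. By Lemma~\ref{lem:pot}(ii), $\cU-\hat\cU$ satisfies the bounds of that lemma with $\delta=CR^3$. This bounds $f_b$.

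By It\^o's formula, $d\hat w_0=J(\hat w_0)^{-1}N^{-1}\sum_iJ(w_i)\,dw_i+O(Td)\,dt$. Here $J(w_i)=I+O(R^2)$. By \eqref{eq:V},
\[
\nabla\cU(w)=\rho+\beta\sum_{a\in\sF}(v_a\cdot w)^2v_a+\tO(R^2d^{-1/2})\qquad\text{for }|w|\le CR .
\]
Averaging the sum over the rows differs from evaluating it at their mean by at most $C\sqrt k\,R^2/N$. Hence $|f_0|\le R^3$. The extra martingale has trace at most $CTdR^4/N\le CT/d$.

(II) The deleted row changes the average by $O(1/d)$. It adds $O(1/d)$ to the drift of $\hat w_0$, and $O(Td/N^2)$ to the trace of the noise. Its force on a matched student is $O(R^2)$, because their overlap is $O(R)$. Its force on an unmatched student is $O(R^2)$ as well. The other rows are treated as in (I).
\end{proof}

\paragraph*{The initial layer.}
Consider $t\le d^{-1/2}$, and stop when some $|w_j|$ reaches $d^{-1/2}\log d$. Until then, $|P_j|=\tO(1/d)$ and $J(w_j)=I+\tO(1/d)$. As in \eqref{eq:rho},
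\[
|\rho_t|\le C\sqrt d\,e^{-mt/2}+\tO(\sqrt{Td}).
\]
So $\int|\rho|\,dt\le Cd^{-1/2}$, and the stopping time is not reached. The differences $w_i-w_j$ have total drift $\tO(d^{-3/2})$ and noise $\tO(d^{-1.1})$. At time $d^{-1/2}$, therefore, $\hat W$ has bounded size and all centered rows have norm at most $1/d$, w.o.p. We restart the clock there, with the empty matching.

\section{The equation for a single overlap}
\label{app:onebody}

\subsection{Bookkeeping}

A student is \emph{silent} until it escapes. Let $\bar w$ be the mean of the silent students, and let $U$ have rows $u_i=w_i-\bar w$. A \emph{pair} $(i,a)$ consists of a silent student and some $a\in\sF$, and $z_{ia}=v_a\cdot u_i/\omega$.

An \emph{escape} occurs when some $z_{ja}$ reaches a large constant $Z_0$, chosen in Appendix~\ref{app:transit}. Student $j$ is then \emph{in transit}. The transit ends at an integer time given by Lemma~\ref{lem:transit}, when $(j,a)$ is added to the matching. We write $\nu_*=\min_{a\in\sF}\nu_a$. The number $H=d^{o(1)}$, with $H\ge\log^3d$, is chosen in Lemma~\ref{lem:kramers}.

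Let $t^\dagger$ be the first time at which one of the following conditions fails. We also stop at time $d^{\alpha+2}$, and when $n=n_\epsilon<k$.
\begin{enumerate}[label=(S\arabic*)]
\item $\|U\|\le r$.
\item At most $100$ pairs have $|z|>1/8$.
\item No $z$ reaches $-2$. No $z$ reaches $2$ before time $d^{\alpha-2}$. No two distinct pairs have $z\ge2$ at times within $10H/\lambda$ of each other.
\item Every escape $(j,a)$ has $\nu_a\le\nu_*+2/\alpha$.
\item Every transit obeys the bounds of Lemma~\ref{lem:transit}.
\end{enumerate}

Up to $t^\dagger$, condition (S4) and the deterministic Lemma~\ref{lem:order} give $\nu_*\ge0.9$. Lemmas~\ref{lem:fast}(a) and~\ref{lem:true} show that $\hat W$ has bounded size. The bound does not grow from one escape to the next, since by (S3) the size has returned below $K_1$ before each escape.

\subsection{An exchangeable comparison system}

Fix a window of length $L=4\lambda^{-1}\log^2d$ that starts at an integer time $t_0$, and condition on the past. By (S3), the window meets at most one transit. A \emph{scenario} specifies either no transit, or a pair $(j,a)$ together with an integer matching time, possibly after the window. There are polynomially many scenarios.

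In a given scenario, let $I$ be the set of unmatched students other than $j$. Start reference solutions at $t_0$, for the current matching and for the enlarged one. Use the first before the matching time and the second after it. This defines $\tilde w_0$, $\tilde\cU$, $\tilde\cV$ and $\sF$ throughout the window. They are independent of the centered noises $B_i-\bar B_I$, $i\in I$. We condition on them, on the event of Lemma~\ref{lem:fast}.

With $x_a=v_a\cdot u$ and $\bar x_a=v_a\cdot\tilde w_0$, define
\[
D(u)=-\lambda u+\nabla\tilde\cV(\tilde w_0+u)+\beta\sum_{a\in\sF}\big[2\bar x_ax_a+\min(x_a^2,\omega^2/16)\big]v_a .
\]
By Lemma~\ref{lem:fast}(b), $1-2\bar x_a/\omega=\nu_a+o(1)$. On the ball $|u|\le r$, the field $D$ has three properties.

\emph{It is a linear map plus a $C\lambda$-Lipschitz map.} This follows from \eqref{eq:V}.

\emph{Its Jacobian is symmetric and at most $-\lambda/4$.} The sum contributes $\sum_ac_av_av_a^\top$ to the Jacobian, with $c_a\le(0.6+o(1))\lambda$. At most $Cr^2\lambda^{-2}(\log d)^{1/4}\le d/\sqrt{\log d}$ of the coefficients exceed $\lambda(\log d)^{-1/8}$. Apply \eqref{T2} to those, and $\|V\|\le C$ to the others. The Hessian of $\tilde\cV$ is $o(\lambda)$.

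\emph{Its cross terms vary slowly.} For $a\in\sF$, write
\[
v_a\cdot D(u)=-\lambda x_a+2\beta\bar x_ax_a+\beta\min(x_a^2,\omega^2/16)+g_a(u).
\]
By H\"older's inequality and \eqref{T1},
\begin{equation}\label{eq:g}
|\nabla g_a|\le Crd^{-1/2}+\tO(1/d)+C\|\Gamma_a\|_4(\omega r)^{1/2}\le C\lambda(\log d)^{-1/5}.
\end{equation}

The comparison system starts from $\tilde U=0$ at $t_0$ and solves
\[
d\tilde u_i=\Big[D(\tilde u_i)-\frac1{|I|}\sum_{i'\in I}D(\tilde u_{i'})\Big]dt+\sqrt{2T}\,d(B_i-\bar B_I),\qquad i\in I .
\]

\begin{lemma}\label{lem:bulk}
Fix $A>0$, and put $\tilde z_{ia}=v_a\cdot\tilde u_i/\omega$. With probability $1-d^{-A}$, throughout the window and for all $i,i'\in I$ and $a\in\sF$,
\[
\|\tilde U\|\le C\ell\sqrt d,\qquad |g_a(\tilde u_i)-g_a(\tilde u_{i'})|=o(\lambda^2),\qquad \sum_{c\in\sF}(|\tilde z_{ic}|-\tfrac18)_+^2\le C .
\]
\end{lemma}
\begin{proof}
Let $G_t$ be the event that all rows stay in the ball up to time $t$. Take two noise paths in $G_t$ that differ by a Cameron--Martin shift $\varphi$. Contraction gives
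\[
\|\Delta\tilde U_t\|_\Fr\le\sqrt{2T}\int_{t_0}^te^{-\lambda(t-t')/4}|\dot\varphi|\,dt'\le2\ell\|\dot\varphi\|_{L^2}.
\]
Suppose $\mathbb P(G_t)\ge1/2$. By the Gaussian isoperimetric inequality~\cite{Borell}, every $1$-Lipschitz function of $\tilde U_t$ then deviates from its conditional mean or median by more than $x\ell$ with conditional probability at most $C'e^{-c'x^2}$. Here $C',c'$ are absolute constants.

Given $G_t$, the rows are exchangeable and sum to zero, so every linear function of $\tilde U_t$ has mean zero. A net argument gives $\|\tilde U_t\|\le C\ell\sqrt d=o(r)$ with probability $1-e^{-d}$. Induction over a polynomially fine time grid shows that the rows never leave the ball, w.o.p. Between grid times the motion is negligible.

The variables $g_a(\tilde u_i)$ have the same conditional mean for all $i$. Use \eqref{eq:g} with $x=(\log d)^{3/5}$ to get the second bound.

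Finally, $\omega^2/\ell^2=6\alpha\log d$. So for $\alpha\ge\alpha_0$, the event $\max_c|\tilde z_{ic}|>1/8$ has probability $o(1)$. The square root of the last sum therefore has median zero. It is $C/\omega$-Lipschitz, which gives the third bound.
\end{proof}

\subsection{Comparison with the true process}

\begin{lemma}\label{lem:onebody}
With probability $1-o(1)$, up to $t^\dagger$, we have $\|U\|=o(r)$. Moreover, in the time $s=\lambda t$, every pair satisfies
\begin{equation}\label{eq:integral}
z_{ia}(s)-z_{ia}(s')=\int_{s'}^s(z_{ia}^2-\nu_az_{ia})+\sqrt{2\theta}\,\big[\mathsf b_{ia}(s)-\mathsf b_{ia}(s')\big]+o(1)(1+s-s'),
\end{equation}
uniformly in $s'<s$. Here $\mathsf b_{ia}(s)=\sqrt\lambda\,v_a\cdot B_i(s/\lambda)$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:bulk} holds in all windows and scenarios by a union bound. Given $t$, choose a window with $t_0+L/4\le t$, or with $t_0=0$, and take the scenario that occurs. Center the students over $I$; this changes each $z$ by $o(1)$.

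Let $\cE(z)=z^2-\min(z^2,1/16)$, and let $\operatorname{av}$ denote the average over $I$. Then
\begin{equation}\label{eq:true}
du_i=\big[D(u_i)+X_i+\zeta_i-\operatorname{av}(D(u)+X+\zeta)\big]dt+\sqrt{2T}\,d(B_i-\bar B_I),
\end{equation}
where
\[
X_i=\lambda\omega\sum_{a\in\sF}\cE(z_{ia})v_a,\qquad
\zeta_i=\big[\nabla\cU(\bar w+u_i)-\nabla\cU(\bar w)\big]-\big[\nabla\tilde\cU(\tilde w_0+u_i)-\nabla\tilde\cU(\tilde w_0)\big].
\]
By (S2) and (S3), $\sum_i|X_i|\le C\lambda\omega$.

We next bound $\zeta_i$. Suppose $\bar w$, $\rho$ and the matched rows are within $\delta\ge R^3$ of their reference values. Lemma~\ref{lem:pot} and \eqref{eq:V} then give
\begin{equation}\label{eq:zeta}
|\zeta_i|\le C\delta\big(r^2+\lambda+\max_{a\in\sF}|v_a\cdot u_i|\big),
\end{equation}
apart from the force of a student in transit with $|w_j|>R$.

By Lemmas~\ref{lem:fast}(c) and~\ref{lem:true} and by (S5), we may take $\delta=\tO(R^3)$ outside a set of times of measure $O(1/R)$. On that set we take $\delta=Cd^{-1/2}$. A student in transit to $v_a$ exerts on $w_i$ a force of norm at most $C|w_j|(|w_j||v_a\cdot w_i|+Rr)^2$. Since $|v_a\cdot w_i|\le Cd^{-1/2}$, (S5) bounds its time integral by $\tO(1/d)$. Altogether,
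\[
\int_t^{t+1/\lambda}|\zeta_i|=\tO(d^{-0.95})=o(\omega).
\]

Put $e_i=u_i-\tilde u_i$. The noise cancels, and the rows of $e$ sum to zero. Hence
\begin{align}
\tfrac d{dt}\|e\|_\Fr&\le-\tfrac\lambda4\|e\|_\Fr+\|X\|_\Fr+\|\zeta\|_\Fr,\label{eq:eF}\\
\tfrac d{dt}|e_i|&\le-\tfrac\lambda4|e_i|+|X_i|+|\zeta_i|+\operatorname{av}\big(|X|+|\zeta|+C\lambda|e|\big).\label{eq:erow}
\end{align}
In the second line, the linear part of $D$ has dropped out of the average. The initial discrepancy has decayed by time $t$, or was negligible if $t_0=0$. So $\|e\|_\Fr=\tO(d^{-0.45})$, $\operatorname{av}|e|=o(\omega)$ and $\max_i|e_i|\le C\omega$. In particular, $\|U\|=o(r)$.

Now project \eqref{eq:true} on $v_a$. By \eqref{eq:g} and Lemma~\ref{lem:bulk}, $g_a(u_i)-\operatorname{av}g_a(u)=o(\lambda^2)$. The term $\cE(z_{ia})$ restores the full square $z_{ia}^2$. The other terms of $X_i$ carry a factor $\Gamma_{ac}=o(1)$. The averages satisfy $\operatorname{av}(v_a\cdot u)=0$ and $\operatorname{av}(v_a\cdot u)^2\le Cr^2/d=o(\lambda^2)$. The noise $v_a\cdot\bar B_I$ is smaller than $v_a\cdot B_i$ by a factor $O(d^{-1/2})$. Divide by $\omega$, and note that $T/(\lambda\omega^2)=\theta$.
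\end{proof}

\section{Escape estimates}

In this appendix time is $s=\lambda t$. Put $\Theta_\nu(z)=\nu z^2/2-z^3/3$ and $\bar\nu_a=\min(\nu_a,2)$. Note that $\Theta_\nu(\nu)/\theta=\alpha\nu^3\log d$. Adding one pair to the matching changes each $\bar\nu_a$ by $o(1)$.

\begin{lemma}\label{lem:kramers}
There are $H=d^{o(1)}$ and $\delta_0=o(1)$ such that the following hold for processes that satisfy \eqref{eq:integral} up to $t^\dagger$.
\begin{enumerate}[label=(\alph*)]
\item W.o.p., every pair that exists throughout an interval of length $H$ visits $[-\delta_0,\delta_0]$ during it.
\item Fix a bounded number of distinct pairs $(i,a)$, levels $l_{ia}\in(0,2]$, and an interval of length $20H$. Given the past, the probability that each $|z_{ia}|$ goes from $\delta_0$ to $l_{ia}$ within the interval is at most
\[
d^{o(1)}\prod\exp\Big(-\frac1\theta\max_{[0,l_{ia}]}\Theta_{\bar\nu_a}\Big).
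\]
For a passage on the negative side, the cubic term of $\Theta$ may be omitted.
\item W.o.p., if $\sF\ne\emptyset$, the wait from the start or from a matching time to the next escape is at most $d^{\alpha\nu_*^3+o(1)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a), (c) Fix $\delta>0$ and $\nu\in[0.9,Z_0+1]$. Consider the controlled equation $\dot z=z^2-\nu z+\dot\varphi$, started in $[-2,Z_0]$, with action $\frac14\int\dot\varphi^2$.

In a time depending only on $\delta$, a control of action at most $\delta$ leads to $0$ or to $Z_0+1$. It follows the flow, with short pushes near the two zeros of the drift. A control of action at most $\nu^3/6+\delta$ leads to $Z_0+1$. It follows the reversed flow between the zeros, where $\dot\varphi=2\Theta_\nu'$.

If $\sqrt{2\theta}\,\mathsf b$ stays in a sufficiently thin fixed tube around $\varphi$, Gronwall's inequality and \eqref{eq:integral} force $z$ to follow the controlled path. By the Cameron--Martin formula, the tube has probability at least $\exp(-(\text{action}+\delta)/\theta)$~\cite{FW}. For larger $\nu$, the return to zero needs no control. Repeat on disjoint intervals, and let $\delta\to0$ slowly. This gives (a). Applied to one pair with $\nu_a=\nu_*\le1$, it gives (c).

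(b) Divide the levels into cells of fixed width $\delta$. Keep the cells on which $\mu_p=\min(\bar\nu z-z^2)$ is positive. To cross cell $p$, the process must traverse it during some interval $I_p$, and for one pair these intervals are disjoint. By \eqref{eq:integral}, the increment of $\pm\sqrt{2\theta}\,\mathsf b$ over $I_p$ is at least
\[
(1-o(1))(\delta+\mu_p|I_p|).
\]
Round the endpoints to a grid of mesh $(\log d)^{-2}$. W.o.p.\ this changes the increments by $o(1)$, and there are $d^{o(1)}$ choices of endpoints and signs.

Sum the increments with weights $\mu_p$, over all cells and pairs. Put $A=\delta\sum\mu_p$ and $B=\sum\mu_p^2|I_p|$. The sum is at least $(1-o(1))(A+B)$. Distinct pairs have Brownian motions with correlation $o(1)$, so for fixed endpoints the sum is Gaussian with variance $(2+o(1))\theta B$. Since $(A+B)^2\ge4AB$, the probability is at most $\exp(-(1-o(1))A/\theta)$. Let $\delta\to0$.
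\end{proof}

\section{From escape to convergence}
\label{app:transit}

\begin{lemma}\label{lem:transit}
Let $Z_0$ be a large enough constant. With probability $1-o(1)$, every escape $(j,a)$ before $t^\dagger$ is followed, unless one of (S1)--(S4) fails first, by an integer time at which $|w_j-v_a|\le Cd^{-1/2}$. This time comes within $O(1/\lambda)$ of the escape, and within $O(1/R)$ of the first time that $|w_j|=R$. During the transit, $|w_j|\le2$, the distance from $w_j$ to $\mathbb Rv_a$ is at most $R$, and $\int|w_j|^3dt=\tO(1)$.
\end{lemma}
\begin{proof}
We argue up to the first failure of these bounds, so that Appendix~\ref{app:fast} applies and $\hat W$ has size at most $K_1$.

\emph{Stage 1: up to $v_a\cdot u_j=d^{-0.45}$.}
Take a window in whose second quarter the escape occurs. Use the scenario without transit, so that $j$ is included in $I$. Case (I) of Lemma~\ref{lem:true} holds throughout this stage, so \eqref{eq:true}--\eqref{eq:eF} apply, with $\delta=\tO(R^3)$ after the start of the window.

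Write $Z=z_{ja}$ and $e_j=\omega(\phi v_a+e')$ with $e'\perp v_a$. By Lemma~\ref{lem:bulk}, $\phi=Z+O(1)$. After the escape we assume, and then verify, that
\[
|e'|\le\sqrt Z,\qquad \int Z^2ds\le CZ .
\]
Then \eqref{eq:eF} gives $\operatorname{av}|e|=o(\omega)$, since $Z\le Cd^{0.45}$. All rows stay in the ball of radius $r$.

The Jacobian of $D$ is symmetric. Applied to $v_a$, it gives a multiple of $v_a$ plus $\nabla g_a=o(\lambda)$. Projecting the equation for $e_j$ orthogonally to $v_a$ therefore gives
\begin{equation}\label{eq:eprime}
\frac{d|e'|}{ds}\le-\frac{|e'|}4+o(1+|Z|)+\sum_{c\in\sF\setminus\{a\}}\cE(z_{jc}).
\end{equation}
Before the escape, the sum is at most $400$ by (S2) and (S3). So at the escape $|e'|\le C_1$, where $C_1$ does not depend on $Z_0$.

Afterwards, $z_{jc}=\tilde z_{jc}+\phi\Gamma_{ac}+v_c\cdot e'$ and $\phi\Gamma_{ac}=o(1)$. Since $\cE(z)\le C(|z|-1/5)_+^2$, Lemma~\ref{lem:bulk} bounds the sum in \eqref{eq:eprime} by $C_2(1+|e'|^2)$. Again $C_2$ does not depend on $Z_0$.

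Projecting \eqref{eq:true} on $v_a$ gives $dZ=(Z^2+O(Z))\,ds+\sqrt{2\theta}\,d\mathsf b_{ja}$ up to a negligible error. The implied constant is absolute, because $\nu_a\le2$ by (S4). With probability $1-o(1)$, all increments of $\sqrt{2\theta}\,\mathsf b$ over unit intervals are at most $3$. Thus $\hat Z$, defined as $Z$ minus the noise since the escape, satisfies $\hat Z^2/2\le d\hat Z/ds\le2\hat Z^2$.

It follows that the stage lasts less than one unit of $s$, and that $\int Z^2ds\le CZ$. Moreover,
\[
|e'|\le C_1+(2C_2+1)\int Z\,ds\le C_1+C(C_2+1)\log(2Z/Z_0)<\sqrt Z
\]
if $Z_0$ is large. This verifies the assumptions.

At the end of the stage, $u_j=d^{-0.45}v_a+u^\circ$ with $u^\circ\perp v_a$ and $|u^\circ|\le r$. For $c\in\sF\setminus\{a\}$ we have $|v_c\cdot u^\circ|\le d^{-0.67}$. Hence the squared $\ell^4$ norm of these overlaps is at most $Cd^{-0.67}r\le1/d$.

\emph{Stage 2: up to a fixed neighborhood of $v_a$.}
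Write $w_j=\bar w+u^\circ+xv_a+q$, where $q\perp v_a$, $\bar w$ excludes $j$, and $u^\circ$ is frozen. The force due to teacher neuron $a$ and to $j$ itself is
\[
f_a(w)=J(w)\big[\tau h(\tau v_a\cdot y)v_a-h(|y|^2)y\big],\qquad y=y(w).
\]
It has the form $\beta(v_a\cdot w)^2v_a+O(|w|^4)$, with a smooth remainder. Also $f_a(xv_a)=f(x)v_a$ with $f(x)\asymp x^2(1-x)$ on $[0,1]$.

By Lemma~\ref{lem:pot}, the remaining force on $j$ is
\[
\rho+O\big(d^{-1/2}|w_j|^2+\|(v_c\cdot w_j)_{c\in\sF\setminus\{a\}}\|_4^2\big)=\rho+O(d^{-1}+d^{-1/2}x^2+|q|^2).
\]
The drift of $\bar w$ is $\rho+O(1/d)$, by the computation in Lemma~\ref{lem:true} with $r$ in place of $R$. So $\rho$ cancels. Including the weight decay, the drift of $xv_a+q$ is
\[
f(x)v_a+O\big(d^{-1}+rx^2+|q|^2+(r+x)^3|q|\big)+O(xd^{-1/2})\,v_a .
\]
Over a time $O(d^{0.45})$, the noise contributes $\tO(d^{-0.625})$.

Fix a small $\epsilon_0>0$. As long as $|q|\le\tO(d^{-0.55}+rx)$ and $x\le1-\epsilon_0$, the variable $x$ minus its noise has speed $(1+o(1))f(x)$. Then $\int x^2dt\le Cx$ and $\int(r+x)^3dt\le C$. Gronwall's inequality gives $|q|\le C(d^{-0.55}+rx)$, which closes the estimate. So $x$ reaches $1-\epsilon_0$ in time $O(d^{0.45})$, and spends time $O(1/R)$ above $R/4$. The distance to the line is $O(r)$.

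\emph{Stage 3.}
We have $f_a(v_a)=0$, and the Jacobian there is $-J(v_a)A\,J(v_a)$ with $A=h_0I+\frac12h'(\frac12)v_av_a^\top$. It is negative definite. Near $v_a$, the component of $f_a(w)$ orthogonal to $v_a$ is a negative multiple of $w^\perp$, the corresponding component of $w$. All other forces are $O(d^{-1/2}+|w_j^\perp|^2)$. By Lemma~\ref{lem:ito}, $|w_j^\perp|$ stays $O(r)$, and $|w_j-v_a|\le Cd^{-1/2}$ after a further time $\log^2d$. We end the transit at the next integer time.
\end{proof}

\section{The order of learning and proof of the theorem}

\begin{lemma}\label{lem:order}
Let $\alpha\ge240$. Remove teacher neurons one at a time, starting from $\sF=\{1,\dots,k\}$ and keeping $N\ge\epsilon k$. Suppose each removed neuron has $\nu_a\le\nu_*+2/\alpha$. Then $0.9\le\nu_*\le1$ whenever $\sF\neq\emptyset$.
\end{lemma}
\begin{proof}
The upper bound follows from $\sum_{a\in\sF}v_a\cdot s_\sF=|s_\sF|^2\ge0$.

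Put $\Delta=2/\alpha$, $\varphi_a=1-\nu_a$ and $\varphi^*=\max_{a\in\sF}\varphi_a$. Then $v_a\cdot s_\sF=L_n\varphi_a$, where $L_n=\omega/(2c_n)\asymp d^{0.1}$ changes by a factor $1+O(1/d)$ per step. By \eqref{T1}, $\varphi^*$ starts at $o(1)$ and increases by at most $o(1)$ per step.

Suppose that $\varphi^*>12\Delta$ for the first time at step $n$. For $i=1,\dots,6$, let $n_i<n$ be the last step with $\varphi^*\le2i\Delta$. Let $A_i$ be the set of neurons removed at steps $n_i,\dots,n-1$. These sets are nonempty and nested. Each $a\in A_i$ has $\varphi_a\ge(2i-1)\Delta-o(1)$ when it is removed.

Removing $a$ lowers $|s_\sF|^2$ by $2v_a\cdot s_\sF-1$, which is at least $cd^{0.1}$ for $a\in A_1$. Since $|s_\sF|^2\le Cd$, we get $|A_1|\le Cd^{0.9}$. In particular, $L_n$ is constant up to a factor $1+o(1)$ over these steps.

Each $a\in A_{i+1}$ has $\varphi_a\le2i\Delta$ at step $n_i$, and $\varphi_a\ge(2i+1)\Delta-o(1)$ at its removal. So the earlier removals in $A_i$ have raised $v_a\cdot s_\sF$ by at least $cd^{0.1}$. Sum over $a\in A_{i+1}$, and write $s_A=\sum_{a\in A}v_a$:
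\[
cd^{0.1}|A_{i+1}|\le-s_{A_i\setminus A_{i+1}}\cdot s_{A_{i+1}}-\tfrac12\big(|s_{A_{i+1}}|^2-|A_{i+1}|\big)\le C\sqrt{|A_i||A_{i+1}|}.
\]
Thus $|A_{i+1}|\le Cd^{-0.2}|A_i|$, and $|A_6|\le Cd^{-0.1}<1$. This is a contradiction. Hence $\varphi^*\le24/\alpha\le0.1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that, with probability $1-o(1)$, none of (S1)--(S5) is the first to fail. Lemma~\ref{lem:onebody} excludes (S1), and Lemma~\ref{lem:transit} excludes (S5).

By Lemma~\ref{lem:kramers}(a), a pair found at a level $l$ has traveled there from $\delta_0$ within the last $H$ units of $s$. There are at most $d^{\alpha+2}$ intervals and $O(d^2)$ pairs. We apply Lemma~\ref{lem:kramers}(b) with $\nu_a\ge0.9$.

\emph{Condition (S2).} Since $6\Theta_{0.9}(1/8)>0.03$, the failure probability is at most $d^{\alpha+2+101(2-0.03\alpha)+o(1)}$.

\emph{Condition (S3).} Reaching $-2$ has probability at most $d^{\alpha+4-10\alpha}$. Two nearby passages to $2$ have probability at most $d^{\alpha+6-2(0.9)^3\alpha+o(1)}$. For the empty matching, $\nu_a=1+o(1)$. So a passage to $2$ before time $d^{\alpha-2}$ has probability at most $\lambda d^{o(1)}$. All these bounds tend to zero for $\alpha\ge\alpha_0$.

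\emph{Condition (S4).} Condition on the state at a matching time, or at the start. By Lemma~\ref{lem:kramers}(c), the next escape occurs within $d^{\alpha\nu_*^3+o(1)}$ units of $s$. By (S3), the passage that leads to it begins after the matching time. If $\nu_a>\nu_*+2/\alpha$, then $\alpha\bar\nu_a^3\ge\alpha\nu_*^3+4$. So such a pair makes the passage during the wait with probability at most $d^{-4+o(1)}$. Sum over $O(d^2)$ pairs and at most $k$ waits.

Each wait and transit takes time at most $d^{\alpha+o(1)}/\lambda$. All $n_\epsilon$ pairs are therefore matched by time $d^{\alpha+1.9+o(1)}$. Let $t_n$ be the matching times. Statement (a) is the bound on the size of $\hat W$. Statement (b) follows from (S1) and $|\bar w|\le Cd^{-1/2}$. If $n_\epsilon=k$, the same bounds continue to time $d^{\alpha+2}$.

For (c), the function $\kappa$ has nonnegative Taylor coefficients. So $\kappa(p\cdot p')=\langle\psi(p),\psi(p')\rangle$ for a feature map $\psi$, and
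\[
2E=|\rho|^2+\Big\|\sum_a\psi(\tau v_a)-\sum_j\psi(y_j)\Big\|^2 .
\]
If matched students equal their teachers and the others vanish, the last term is $|\sF|\kappa(1/2)+\tO(\sqrt d)$. Moving the matched students to their true positions changes it by $O(1)$, because $\|\delta\|_\Fr$ and $\|P\|_\Fr$ are bounded along the way. The other students change the vector inside the norm by $O(Nr^3+1)=O(1)$, and hence its square by $O(\sqrt d)$. Since $\kappa(1/2)=\pi/6-1/2$, this gives \eqref{eq:loss}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sgd}]
We use the standard Girsanov comparison~\cite{Dal,RRT}. Interpolate the iteration by freezing its drift between steps. Uniformly in $W$, the gradient $\nabla E$, its Lipschitz constant, and the second moment of a one-sample gradient are bounded by fixed powers of $d$. The mean squared difference between the frozen drift and the drift of \eqref{eq:langevin} is therefore at most $d^{C-C_0}$ on the whole horizon, where $C$ does not depend on $C_0$.

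Apply Girsanov's theorem conditionally on the minibatches, and use the convexity of relative entropy. The relative entropy between the two path laws is at most $d^{\alpha+2+C-C_0}/T$, which tends to zero for large $C_0$. Pinsker's inequality transfers the event of Theorem~\ref{thm:main}.
\end{proof}

\end{document}
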